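# Constant-Tight Graph Sketches of Wireless Interference with Power Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** How accurately can a conflict graph describe cumulative wireless interference? For the physical model with power control, Halldórsson and Tonoyan constructed graphs that lose a factor $O(\log^*\Delta)$ or $O(\log\log\Delta)$, where $\Delta$ is the link diversity. They showed that their class of pairwise rules can do no better. We show that the loss becomes constant once a link may choose the shape of the region it keeps clear. Throughout, powers are unrestricted and SINR thresholds are at least one.

In fading metrics, a fixed pairwise rule on *copies* of the links gives an $O(1)$-simplicial conflict graph of constant tightness. For bounded thresholds, the best worst-case tightness with $N\le\Delta$ copies per link is $\Theta(1+\log^*\Delta-\log^*N)$. If the graph may depend on the traffic, one vertex per link suffices, in every metric space and for every path-loss exponent. Consequences include constant-factor contention resolution and monotone submodular maximization, and an $O(\sqrt c)$-approximation for $c$-channel spectrum auctions with explicit bids.

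## 1 Introduction

Many allocation problems have constraints that involve large groups of elements at once, while our best algorithmic tools are designed for pairwise conflicts. Halldórsson and Tonoyan [13] proposed to bridge the two with a *sketch*: a graph all of whose independent sets are valid solutions. Its *tightness* is the number of independent sets needed to cover a valid solution. When the graph is also well structured, graph algorithms apply at a cost equal to the tightness.

**Wireless scheduling.** In the physical, or SINR, model, a set of links is feasible if powers can be chosen so that each receiver hears its own sender sufficiently above the sum of all the others. In fading metrics, such as the plane with path-loss exponent above 2, the sketches of [13] have tightness $O(\log^*\Delta)$ for uniform thresholds and $O(\log\log\Delta)$ in general. These factors enter every application of the framework. The same paper proves matching lower bounds for graphs defined by a geometric predicate on pairs of links, and shows that such predicates fail altogether in general metrics.

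This suggests that cumulative interference is inherently more complex than a graph. We show that, up to constant factors, it is not.

A long link can tolerate some short links close to its endpoints, but not all of them at once. A rule that sees only two links must forbid nearly all of them. We instead let the long link leave *holes* in the region it keeps clear, subject to a budget. Whatever happens inside a hole has about the effect of a single link of the hole's size. The long link therefore never needs to know which short links use the hole.

### 1.1 Our Results

Our first result is a fixed conflict graph of constant tightness, for fading metrics and arbitrary thresholds. It has one vertex for each link and each way of choosing its holes. Like the graphs of [13], it is $O(1)$-simplicial.

For bounded thresholds, we determine how much choice is needed. With $N\le\Delta$ vertices per link, the optimal worst-case tightness is $\Theta(1+\log^*\Delta-\log^*N)$. Thus $\log\log\log\Delta$ vertices per link already give a constant. The lower bound holds for all graphs, with no axioms on how they are defined.

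We then remove the assumption on the metric. For every traffic vector in the capacity region, we efficiently construct a sketch with one vertex per link in which each link has to yield to only a constant amount of traffic. In every metric space, this gives:

- constant-factor contention resolution and monotone submodular maximization;
- an $O(\sqrt c)$-approximation for spectrum auctions with $c$ channels and arbitrary explicit bids;
- constant-competitive unweighted admission control with known independent arrival probabilities;
- schedules from arbitrary lists of permitted slots, when the lists are a constant factor longer than the optimal fractional schedule.

Constant-factor approximations for ordinary link scheduling and for the maximum weight feasible set are special cases.

**Assumptions.** Powers are unbounded and are chosen separately for each set of links. Thresholds are at least one. Power control is essential: with uniform power, sparse sketches lose a factor $\Omega(\sqrt n)$. We have not optimized constants. In the algorithms, inputs are rational and real powers are evaluated to a fixed relative precision, which affects only constants.

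**Paper Organization.** Sec. 2 gives the definitions and the main theorems, and Sec. 3 derives the applications. The graphs are constructed in Sec. 4, and their independent sets are shown to be feasible in Sec. 5. Sec. 6 contains the lower bounds, and Sec. 7 discusses earlier work.

## 2 Sketching Interference with Graphs

**Feasibility.** Let $L$ be a set of $n$ links in a metric space. Link $i$ has a sender $s_i$, a receiver $r_i$, a length $l_i=d(s_i,r_i)>0$ and a threshold $\beta_i\ge1$. Fix the path-loss exponent $\alpha>0$, and write
$$d_{ij}=d(s_i,r_j),\qquad \sigma_i=\beta_i^{1/\alpha}l_i,\qquad \mu_i=\sigma_i^\alpha,\qquad \Delta=\max_{i,j}\sigma_i/\sigma_j .$$
We call $\sigma_i\ge l_i$ the *sensitivity* of $i$, and $\mu_i$ its *mass*. A set $S$ is *$\tau$-strong* if there are powers $P_i>0$ with
$$\frac{P_i}{\mu_i}>\tau\sum_{j\in S\setminus\{i\}}\frac{P_j}{d_{ji}^\alpha}\qquad\text{for all } i\in S. \tag{1}$$
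It is *feasible* if it is $1$-strong. Any ambient noise can then be overcome by scaling the powers. We use the following known result; see also [13, Sec. 5.1].

**Fact 1** ([1]). *For $\tau\ge1$, every feasible set can be partitioned into $\lceil2\tau\rceil$ sets that are $\tau$-strong.*

The metric is *fading* if there are constants $m<\alpha$ and $C_0$ such that, for all $0<r\le R$, a ball of radius $R$ contains at most $C_0(R/r)^m$ points of mutual distance at least $r$. Logarithms are base 2.

**Sketches.** A *sketch* of $L$ is a graph with two properties. Its vertices are partitioned into nonempty cliques, one per link, whose members are the *copies* of that link. The links represented in any independent set form a feasible set.

A sketch has *tightness* at most $\rho$ if, for every feasible set $S$, some $\rho$ independent sets together contain a copy of each link of $S$. The upper graph of a $\rho$-sandwich in [13] is a one-copy sketch of tightness at most $\rho$.

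Given an order of the vertices, the *post-neighbors* of a vertex are its neighbors that come later. A graph is *$k$-simplicial* if, in some order, the post-neighbors of each vertex are covered by $k$ cliques.

**Theorem 1.** *In every fading metric there is a rule that assigns copies to each link, and decides adjacency from the two copies alone, such that the graph on any set of links is an $O(1)$-simplicial sketch of tightness $O(1)$. The constants depend only on $\alpha,m,C_0$.*

Theorem 1 does not bound the number of copies. The next theorem does so for bounded thresholds.

**Theorem 2.** *Let $N\ge1$ be an integer.*

*(a) In a fading metric with thresholds bounded by a constant, at most $N$ copies of each link can be retained so that the tightness is $O(1+\max\{0,\log^*\Delta-\log^*N\})$.*

*(b) For every $\Delta\ge N$, there are links on the line, with thresholds 1 and diversity at most $\Delta$, for which every sketch with at most $N$ copies per link has tightness $\Omega(1+\log^*\Delta-\log^*N)$.*

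**Demand-aware sketches.** The *capacity region* $\mathcal P\subseteq[0,1]^L$ is the convex hull of the indicator vectors of feasible sets. For a vector $x$, write $x(E)=\sum_{j\in E}x_j$. An ordered one-copy sketch has *load* at most $C$ for $x$ if the post-neighbors of each link have total $x$-value at most $C$.

**Theorem 3.** *For every $\alpha>0$ there is a constant $C\ge1$ such that, in every metric space, every $x\in\mathcal P$ has a one-copy sketch of load at most $C$. Given any $x\in[0,1]^L$, a polynomial-time algorithm returns either such a sketch or a linear inequality separating $x$ from $\mathcal P$.*

## 3 Wireless Scheduling Problems

Once the sketches are available, the applications need only standard graph arguments. Unless stated otherwise, they hold in every metric space and for arbitrary thresholds $\beta_i\ge1$.

**Linear programs.** Consider a packing linear program in which some constraints have the form $x\in\mathcal P$. Run the ellipsoid method, testing these constraints with Theorem 3 and cutting with the objective whenever no violation is reported, as in [4]. In polynomial time this finds a point that satisfies the explicit constraints and has at least half the optimal value. It comes with a sketch of load at most $C$ for each such $x$.

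**Contention Resolution.** Given a sketch for $x$, sample each link $j$ independently with probability $x_j/(2C)$. Delete every link that has a sampled post-neighbor. The survivors are independent, and hence feasible. By the union bound, each sampled link survives with probability at least $1/2$. Enlarging the sample never helps a link, so this is a monotone contention resolution scheme [6, 7]. It also shows that $x/(4C)\in\mathcal P$.

**Submodular Throughput.** *Find a feasible set maximizing a nonnegative monotone submodular function.*

By the last two paragraphs, we can optimize nonnegative linear functions over $\mathcal P$ within a factor $\gamma=1/(8C)$. With such an oracle, continuous greedy [3] finds $y\in\mathcal P$ whose multilinear value is at least $(1-e^{-\gamma}-o(1))\,\mathrm{OPT}$. Sampling from $y/(2C)$ retains a $1/(2C)$ fraction of this value. A monotone scheme with survival probability $1/2$ retains half the expected value of the sample [7]. This is a randomized $O(1)$-approximation.

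In fading metrics with bounded thresholds, no linear program is needed. The combinatorial algorithms for simplicial graphs [6, 20] can be run unchanged on the graph of Theorem 2(a), with $N=1+\lceil\log\Delta\rceil$.

**Spectrum Auctions.** *Each link submits a list of bids, each consisting of a set $T$ of channels and a value. Accept at most one bid per link, keeping each of the $c$ channels feasible, so as to maximize the total value.*

Suppose first that $|T|\le k$ for all bids. Use variables $y_{i,T}\ge0$ with $\sum_Ty_{i,T}\le1$. For each channel $e$, require that the vector $(\sum_{T\ni e}y_{i,T})_{i\in L}$ lie in $\mathcal P$. We obtain a solution and a sketch $G_e$ for each channel.

Let link $i$ pick bid $T$ with probability $y_{i,T}/(2Ck)$. It withdraws if, for some $e\in T$, a post-neighbor in $G_e$ picked a bid containing $e$. This happens with probability at most $1/2$, which gives an $O(k)$-approximation.

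In general, apply this to the bids with $|T|\le\sqrt c$. Among the larger bids of an optimal solution, some single channel carries a $1/\sqrt c$ fraction of the value. For those it suffices to weight each link by its best bid and approximate the heaviest feasible set. The better of the two solutions is an $O(\sqrt c)$-approximation.

The earlier bounds are $O(\sqrt c\log^2n)$ [16] and, in fading metrics, $O(\sqrt c\log^*\Delta)$ or $O(\sqrt c\log\log\Delta)$ [13]. The exponent $1/2$ is optimal unless $\mathrm{NP}=\mathrm{ZPP}$, even when all links coincide [16].

**Admission Control.** *Each link $j$ appears independently with a known probability $p_j$, in adversarial order. Accept irrevocably as many as possible. Powers may be readjusted.*

The marginals of the offline optimum satisfy $x\in\mathcal P$ and $x\le p$. Approximately maximize $x(L)$ under these constraints, obtaining a sketch. Mark an arriving link with probability $x_j/(2Cp_j)$, and accept a marked link unless a neighbor was accepted earlier. Each rejected marked link can be charged to a distinct edge between marked links. The expected number accepted is therefore at least $x(L)/(2C)-C\,x(L)/(2C)^2=x(L)/(4C)$. The algorithm is $O(1)$-competitive.

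**List Scheduling.** *Assign each link a slot from its own list, so that every slot is feasible.*

Let $\chi_f=\min\{T:\mathbf 1/T\in\mathcal P\}$ be the optimal fractional schedule length. Trying $x=\mathbf 1/T$ for $T=1,2,\dots$ yields a sketch in which each link has at most $C\lceil\chi_f\rceil$ post-neighbors. Greedy coloring in reverse order succeeds whenever all lists are longer than that.

## 4 Conflict Graphs

### 4.1 Necessary Conditions

**Normalization.** Fix $t=64^\alpha$. In Sec. 5 we show that the independent sets of our graphs are $\varepsilon$-strong. Here $\varepsilon\in(0,1]$ depends only on $\alpha$ and, for Theorems 1 and 2(a), on $m$ and $C_0$.

Replace each $\sigma_i$ by the power of two in $[\varepsilon^{-1/\alpha}\sigma_i,\,2\varepsilon^{-1/\alpha}\sigma_i)$, and build the graph for the new instance. An $\varepsilon$-strong set of the new instance is feasible in the old one. Conversely, a $(2^\alpha t/\varepsilon)$-strong set of the old instance is $t$-strong in the new one. By Fact 1, every old feasible set thus splits into $q=O(1)$ new $t$-strong sets.

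We may therefore assume that all sensitivities are powers of two, and we need to compete only with $t$-strong sets. For Theorem 3 we work with $x/q$, and with the convex hull $\mathcal P_t$ of the $t$-strong sets in place of $\mathcal P$.

**Two measures of interference.** Let $\prec$ order the links by nondecreasing sensitivity. Define
$$w_{ij}=\frac{\mu_i\mu_j}{(d_{ij}d_{ji})^\alpha},\qquad D_{ij}=d(s_i,s_j)+\sigma_i+\sigma_j,$$
where $D_{ij}$ is also used for $i=j$. Both are symmetric, and $D$ obeys the triangle inequality.

Link $j$ is *near* $i$ if $j\prec i$ and $d(s_i,s_j)\le4\sigma_i$. A set $S$ is *$\lambda$-guarded* if
$$\sum_{j\in S\text{ near }i}w_{ij}\le\lambda\qquad\text{for all } i\in S.$$

For nonnegative vectors on $L$, let $\mathcal E(\varphi,\psi)=\sum_{i,j}\varphi_i\psi_j/D_{ij}^\alpha$ and $\mathcal E(\varphi)=\mathcal E(\varphi,\varphi)$. A vector $\varphi$ is *$\lambda$-diffuse* if
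$$\mathcal E(\varphi|_E)\le\lambda\,\varphi(E)\qquad\text{for all } E\subseteq L.$$
A set $S$ is $\lambda$-diffuse if $\mu|_S$ is.

**Lemma 1.**

*(a) If $S$ is $\tau$-strong and $i\in S$, then $\sum_{j\in S\setminus\{i\}}w_{ij}<\tau^{-2}$.*

*(b) If $j\prec i$ and $w_{ij}\le t^{-2}$, then $d_{ij},d_{ji}>32\sigma_j$. Hence each endpoint of $j$ is more than $31\sigma_j$ from each endpoint of $i$.*

*(c) Every feasible set is $2$-diffuse.*

*Proof.* (a) Substitute $P_j>\tau\mu_jP_i/d_{ij}^\alpha$ into (1).

(b) We have $|d_{ij}-d_{ji}|\le l_i+l_j\le2\sigma_i$. If one of the two distances were at most $32\sigma_j$, then $d_{ij}d_{ji}\le32\cdot34\,\sigma_i\sigma_j$, and so $w_{ij}>t^{-2}$.

(c) Let $E$ be a subset of a feasible set, and put $u_i=P_i/\mu_i$. Since $d_{ji}\le D_{ij}$, condition (1) gives $\sum_{j\in E\setminus\{i\}}\mu_ju_j/D_{ij}^\alpha<u_i$. Using $u_i/u_j+u_j/u_i\ge2$,
$$\sum_{i\ne j\in E}\frac{\mu_i\mu_j}{D_{ij}^\alpha}\le\sum_{i\ne j\in E}\frac{\mu_i\mu_j}{D_{ij}^\alpha}\cdot\frac{u_j}{u_i}\le\mu(E).$$
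The diagonal terms add at most $\mu(E)$. ∎

### 4.2 Guard Zones

Assume that the metric is fading. For each integer $k$, fix a maximal set of points of mutual distance at least $2^k$. A *cell* $v$ of size $|v|=2^k$ is a point of this set, tagged with $k$. Distances from a cell are measured from that point.

Give each cell $v$ a parent of size $2|v|$ at distance less than $2|v|$. We count a cell among its own descendants. All descendants of $v$ lie within distance $2|v|$ of it.

The *roots* of link $i$ are the cells of size $\sigma_i$ within distance $7\sigma_i$ of $s_i$. There are at most $\kappa=C_07^m$ of them. Let $\delta_i(v)=\min\{d(v,s_i),d(v,r_i)\}$. A *hole* for $i$ is a descendant $h$ of a root of $i$ with $\delta_i(h)\ge8|h|$. Its *price* is
$$\pi_i(h)=\left(\frac{\sigma_i\,|h|}{d(h,s_i)\,d(h,r_i)}\right)^\alpha .$$

A *copy* of $i$ is a set $H$ of holes, possibly infinite, of total price at most $\kappa+1$. Its *guard zone* consists of the descendants of the roots of $i$ that descend from no member of $H$. **Two copies are adjacent if their guard zones share a cell.**

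A root is never a hole. Thus every zone of $i$ contains all roots of $i$, and the copies of $i$ form a clique.

**Lemma 2.** *The graph is $\kappa$-simplicial. Every $t$-strong set is represented by a single independent set.*

*Proof.* Suppose that $\sigma_j\le\sigma_i$ and that zones of $i$ and $j$ share a cell. The ancestor of that cell of size $\sigma_j$ is a root of $j$ and lies in the zone of $i$. So the two copies are adjacent exactly when the zone of $i$ contains a root of $j$. The zones containing a given cell form a clique. Ordering the copies by $\prec$ proves the first claim.

Let $S$ be $t$-strong. For $i\in S$, let $H_i$ consist of the roots of all links $j\in S$, $j\prec i$, that descend from a root of $i$. Such a root $h$ of $j$ is within $8\sigma_j$ of both endpoints of $j$. By Lemma 1,
$$d(h,s_i)\ge d_{ij}/2>8|h|,\qquad d(h,r_i)\ge d_{ji}/2>8|h| .$$
Hence $h$ is a hole for $i$, and $\pi_i(h)\le4^\alpha w_{ij}$. The total price of $H_i$ is at most $\kappa4^\alpha t^{-2}\le\kappa$. The zone of $H_i$ contains no root of an earlier link of $S$, so these copies are independent. ∎

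Lemma 2, together with Lemma 7 below, proves Theorem 1.

### 4.3 Tightness with Few Copies

Suppose that $\sigma_i\le\Lambda l_i$ for all $i$, where $\Lambda$ is a constant. We let each link choose only its largest holes, and we fix the rest in advance.

A descendant $v$ of a root of $i$ has *depth* $u=\log(\sigma_i/|v|)$. Let $g(u)=g_0(u+1)^{2/(\alpha-m)}$, for a constant $g_0\ge8$. Call $v$ *remote* if $\delta_i(v)\ge g(u)|v|$. The *standard holes* of $i$ are the remote cells that have no other remote ancestor.

The parent of a standard hole $h$ of depth $u$ is not remote, so $\delta_i(h)<3g(u)|h|$. There are thus $O(g(u)^m)$ standard holes of depth $u$. One endpoint of $i$ is at least $l_i/2$ from $h$, so $\pi_i(h)\le(2\Lambda/g(u))^\alpha$. The total price of the standard holes is
$$O\Big(\Lambda^\alpha g_0^{\,m-\alpha}\sum_{u\ge1}(u+1)^{-2}\Big).$$
Choose $g_0$ so that this is at most 1. The budget $\kappa+1$, and hence $\varepsilon$, does not depend on $\Lambda$.

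For an integer $u_0\ge0$, retain the copies that consist of the standard holes together with any holes of depth at most $u_0$ and total price at most $\kappa$. For $u_0=0$ there is one such copy. Otherwise there are at most $2^{2^{O(u_0)}}$. We can therefore retain at most $N$ copies with $\log^*u_0\ge\log^*N-O(1)$. Taking the space to be the set of link endpoints, this graph can be built in time polynomial in $N$ and the input size.

**Lemma 3.** *Every $t$-strong set $S$ is covered by $O(1+\max\{0,\log^*\Delta-\log^*u_0\})$ independent sets of retained copies.*

*Proof.* Say that $i$ *overhangs* $j$ if some root of $j$ descends from a root of $i$, has depth $u>u_0$, and is not remote. In that case
$$d(s_j,s_i)\le9\sigma_i+7\sigma_j<13\sigma_i,$$
and $s_j$ is within $2g(u)\sigma_j$ of an endpoint of $i$.

Fix $j\in S$, and consider the links of $S$ that overhang it. Two of equal sensitivity $\sigma$ would have senders within $26\sigma$ of each other, contrary to Lemma 1(b). Their depths are therefore distinct, say $u_0<u_1<u_2<\dots\le\log\Delta$.

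The links of depths $u_r$ and $u_{r+1}$, for $r\ge1$, have endpoints within $4g(u_{r+1})\sigma_j$ of each other. By Lemma 1(b), this distance exceeds $31\cdot2^{u_r}\sigma_j$. Hence $u_r<\log g(u_{r+1})$.

For $u$ above some constant, $\log g(\log g(u))\le\log u$. So $u_r\le\log u_{r+2}$ for all but $O(1)$ indices $r$. It follows that $j$ is overhung by $O(1+\max\{0,\log^*\Delta-\log^*u_0\})$ links.

Color $S$ greedily in decreasing order, so that no link overhangs another of its color. Within a color class, give $i$ its standard holes and those holes of the set $H_i$ from Lemma 2 that have depth at most $u_0$. Consider a root of an earlier link of the class that descends from a root of $i$. It is either one of the chosen holes or remote. In both cases it lies outside the zone of $i$, so the class is independent. ∎

Lemmas 3 and 7 prove Theorem 2(a).

### 4.4 Demand-Aware Graphs

Now let the metric be arbitrary. In place of packing arguments we use a counting inequality. Let $\Pi_r(\varphi,\psi)=\sum_{D_{ij}\le r}\varphi_i\psi_j$ and $\Pi_r(\varphi)=\Pi_r(\varphi,\varphi)$. Then
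$$\mathcal E(\varphi,\psi)=\alpha\int_0^\infty\Pi_r(\varphi,\psi)\,r^{-\alpha-1}\,dr. \tag{2}$$

**Lemma 4.** *We have $\Pi_r(\varphi,\psi)\le\Pi_{2r}(\varphi)+\Pi_{2r}(\psi)$. Consequently, $\mathcal E(\varphi,\psi)\le2^\alpha(\mathcal E(\varphi)+\mathcal E(\psi))$.*

*Proof.* Write $B_r(i)=\{j:D_{ij}\le r\}$. Consider the pairs $(i,j)$ with $D_{ij}\le r$ and $\psi(B_r(i))\le\varphi(B_r(j))$. If $i$ is the first entry of such a pair, then $\psi(B_r(i))\le\varphi(B_{2r}(i))$ by the triangle inequality. These pairs therefore contribute at most $\sum_i\varphi_i\,\varphi(B_{2r}(i))=\Pi_{2r}(\varphi)$. Symmetrically, the other pairs contribute at most $\Pi_{2r}(\psi)$. The second claim follows from (2). ∎

Given $x\in[0,1]^L$, let $\nu_j=x_j\mu_j$. The algorithm has three steps.

**Step 1: testing the demand.** Starting from $L$, repeatedly remove a link $i$ minimizing $\sum_j\nu_j/D_{ij}^\alpha$, where the sum runs over the links still present. Let $\lambda$ be the largest of these minima, and let $E$ be the set present when it is attained. Charging each pair to the link removed first shows that $\nu$ is $2\lambda$-diffuse.

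Let $\theta=2^{\alpha+2}$, and suppose that $\lambda>2\theta^2$. For any feasible set $S$, the choice of $E$ and Lemmas 4 and 1(c) give
$$\theta\,\mu(S\cap E)\le\mathcal E\Big(\mu|_{S\cap E},\ \tfrac\theta\lambda\nu|_E\Big)\le2^\alpha\Big(2\mu(S\cap E)+\frac{2\theta^2}\lambda\nu(E)\Big).$$
Thus $\mu(S\cap E)\le\theta^2\nu(E)/\lambda\le\nu(E)/2$. The inequality $\sum_{j\in E}\mu_jx'_j\le\nu(E)/2$ holds for all $x'\in\mathcal P_t$ and fails for $x$, so we return it. Otherwise we continue, knowing that $\nu$ is $4\theta^2$-diffuse.

**Step 2: grouping.** Treat each sensitivity value separately. Let $U$ initially contain all links of that sensitivity. While $x(U)\ge1$, do the following.

1. Find the least $r$ such that $x(U\cap B_r(i))\ge1$ for some $i\in U$.
2. Choose an inclusion-minimal *group* $\Gamma\subseteq U\cap B_r(i)$ with $x(\Gamma)\ge1$. Then $x(\Gamma)<2$.
3. Make $\Gamma$ a clique, and join each $j\in\Gamma$ to every other $k\in U$ with $D_{jk}<r$.
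4. Set $R_j=r$ for $j\in\Gamma$, and remove $\Gamma$ from $U$.

The remaining links form a final group, also a clique, with $R_j=\infty$. Break ties in $\prec$ so that groups appear in the order in which they were formed. By the minimality of $r$, the links $k\in U$ with $D_{jk}<r$ have total $x$-value below 1. This step therefore contributes load at most 3.

**Step 3: choosing holes.** Let $B(k)$ consist of $k$ and the links near $k$. It plays the role of a hole. Introduce a variable $z_{ij}\ge0$ whenever $j$ is near $i$, and a variable $y_{ik}\ge0$ whenever $k\prec i$ and $w_{ik}\le t^{-2}$. Consider the system
$$\sum_iz_{ij}\le1\quad\text{for all } j, \tag{3}$$
$$z_{ij}+\sum_{k:\,j\in B(k)}y_{ik}\ge x_i\quad\text{for all } j\text{ near }i, \tag{4}$$
$$\sum_kw_{ik}\,y_{ik}\le x_i\quad\text{for all } i. \tag{5}$$

**Lemma 5.** *The system has a solution for every $x\in\mathcal P_t$.*

*Proof.* By linearity, we may take $x$ to be the indicator vector of a $t$-strong set $S$. Put $y_{ik}=1$ for all $k\prec i$ in $S$. Put $z_{ij}=1$ if $i$ is the first link of $S$ to which $j$ is near. Set all other variables to zero.

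Constraint (3) is immediate, and (5) follows from Lemma 1(a). For (4), let $j$ be near $i\in S$ with $z_{ij}=0$. Then $j$ is near some $k\in S$ with $k\prec i$, so $j\in B(k)$ and $y_{ik}=1$. ∎

If the system has no solution, Farkas' lemma yields an inequality separating $x$ from $\mathcal P_t$. Otherwise, **join $j$ to $i$ whenever $j$ is near $i$ and $z_{ij}\ge x_i/2$.** By (3), this adds at most 2 to the load.

The final graph has load at most 5. Together with Lemma 8 below, this proves Theorem 3 with $C=5q$.

## 5 Feasibility in the Physical Model

It remains to show that the independent sets of both constructions are $\varepsilon$-strong. We do so through a converse to Lemma 1, valid in every metric.

**Proposition 1.** *A set that is $\lambda$-diffuse and $\lambda$-guarded is $\varepsilon$-strong, where $\varepsilon>0$ depends only on $\lambda$ and $\alpha$.*

The proof orders the links so that the powers can be assigned one at a time. Define
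$$f(j,i)=\mu_j/d_{ij}^\alpha+\mu_j/d_{ji}^\alpha+w_{ij}.$$
The following lemma is Kesselheim's argument [17, 18]. We include it because we need it for an arbitrary order and an arbitrary constant.

**Lemma 6.** *Suppose that $I$ has an order $<$ in which $\sum_{j<i}f(j,i)\le a$ for all $i\in I$. Let $\omega=(2+a^{1/\alpha})^\alpha$. Then $I$ is $\varepsilon$-strong for $\varepsilon=\min\{1,1/(16a\omega)\}$.*

*Proof.* Going from the last link to the first, define
$$U_i=1+\sum_{k>i}P_k/d_{ki}^\alpha,\qquad P_i=2\varepsilon\mu_iU_i .$$
Let $V_i=\sum_{j<i}P_j/d_{ji}^\alpha$. The total interference at $r_i$ is $U_i-1+V_i$, so it suffices to prove $V_i\le U_i$.

Let $k\ne i$, and let $j$ precede both $i$ and $k$. Since $l_j\le a^{1/\alpha}d_{ji}$, we have
$$d_{ki}\le d_{kj}+l_j+d_{ji}\le\omega^{1/\alpha}\max\{d_{kj},d_{ji}\}.$$
Summing over all such $j$,
$$\sum_j\frac{\mu_j}{(d_{kj}d_{ji})^\alpha}\le\frac\omega{d_{ki}^\alpha}\sum_j\Big(\frac{\mu_j}{d_{kj}^\alpha}+\frac{\mu_j}{d_{ji}^\alpha}\Big)\le\frac{2a\omega}{d_{ki}^\alpha}.$$
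Expand each $P_j$ in $V_i$, and separate the constant term, the term $k=i$, and the terms $k\ne i$. This gives
$$V_i\le2\varepsilon a+4\varepsilon^2a\,U_i+4\varepsilon a\omega\,(U_i-1+V_i)\le\frac{U_i}4+\frac{U_i+V_i}4 .$$
Hence $V_i\le2U_i/3$. ∎

*Proof of Proposition 1.* Constants here depend on $\lambda$ and $\alpha$. We show that every nonempty subset $E$ has a link $i$ with $\sum_{j\in E\setminus\{i\}}f(j,i)=O(1)$. Placing that link last and repeating gives the order required by Lemma 6.

Since $E$ is $\lambda$-diffuse, some $i_0\in E$ satisfies $\sum_{j\in E}\mu_j/D_{i_0j}^\alpha\le\lambda$. Start at $i_0$. As long as the current link is near a link of $E$ of strictly larger sensitivity, move to that link. Let $i$ be the link where this stops.

Sensitivities at least double at each move, so $d(s_{i_0},s_i)\le8\sigma_i$. Thus $D_{i_0j}\le9D_{ij}$ for all $j$, and
$$\sum_{j\in E}\mu_j/D_{ij}^\alpha\le9^\alpha\lambda. \tag{6}$$
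There are three kinds of links $j\in E\setminus\{i\}$.

1. *$j$ is near $i$.* Then $d_{ij},d_{ji}\le5\sigma_i$, so $f(j,i)\le(2\cdot5^\alpha+1)w_{ij}$. These terms sum to $O(1)$ because the set is guarded.
2. *$i$ is near $j$.* Then $\sigma_j=\sigma_i$, so the same estimate gives $f(j,i)\le(2\cdot5^\alpha+1)\lambda$. Also $\mu_j/D_{ij}^\alpha\ge6^{-\alpha}$, so by (6) there are $O(1)$ such links.
3. *Neither holds.* Then $d(s_i,s_j)>4\max\{\sigma_i,\sigma_j\}$. Both $d_{ij}$ and $d_{ji}$ are at least $D_{ij}/2$, which exceeds $\sigma_i$. Hence $f(j,i)\le3\cdot2^\alpha\mu_j/D_{ij}^\alpha$, and (6) applies. ∎

### 5.1 Feasibility of Independent Sets: Guard Zones

**Lemma 7.** *In a fading metric, a set $I$ of links with pairwise disjoint guard zones is $O(1)$-diffuse and $O(1)$-guarded, and hence $\varepsilon$-strong.*

*Proof.* For $j\in I$, choose a root $v_j$ within distance $\sigma_j$ of $s_j$. These cells are distinct. So for $R\ge2^k$, at most $C_0(2R/2^k)^m$ links of $I$ with sensitivity $2^k$ have their senders in a given ball of radius $R$. Sum over $k$, using $\alpha>m$. For every point $p$ and every power of two $\sigma\le R$, we get
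$$\mu\big(\{j\in I:\sigma_j\le\sigma,\ d(s_j,p)\le R\}\big)=O\big((R/\sigma)^m\sigma^\alpha\big). \tag{7}$$

Fix $i\in I$, and group the links according to $2^u\sigma_i\le D_{ij}<2^{u+1}\sigma_i$. By (7),
$$\sum_{j\in I:\,\sigma_j\le\sigma_i}\frac{\mu_j}{D_{ij}^\alpha}=O\Big(\sum_{u\ge0}2^{u(m-\alpha)}\Big)=O(1).$$
Charging each pair to its more sensitive link shows that $I$ is $O(1)$-diffuse.

Next, let $j\in I$ be near $i$. The ancestor of $v_j$ of size $\sigma_i$ is within $2\sigma_i+\sigma_j+4\sigma_i\le7\sigma_i$ of $s_i$, so it is a root of $i$. Since $v_j$ is outside the zone of $i$, it descends from a hole $h$ of the chosen copy of $i$.

Then $\sigma_j\le|h|$, and both endpoints of $j$ are within $4|h|\le\delta_i(h)/2$ of $h$. Consequently,
$$w_{ij}\le4^\alpha\,\pi_i(h)\,\mu_j/|h|^\alpha .$$
By (7), the links associated with one hole $h$ have total mass $O(|h|^\alpha)$. They contribute $O(\pi_i(h))$, and the prices sum to at most $\kappa+1$. ∎

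### 5.2 Feasibility of Independent Sets: General Metrics

**Lemma 8.** *Every independent set $I$ of the graph of Sec. 4.4 is $O(1)$-diffuse and $O(1)$-guarded, and hence $\varepsilon$-strong. The constants depend only on $\alpha$.*

*Proof.* The idea for diffuseness is that, at any given scale, a link either can be replaced by its group or is isolated among the links of its sensitivity.

Let $E\subseteq I$. The links $j\in E$ lie in distinct groups $\Gamma_j$. If $R_j<\infty$, then $\mu_j\le\nu(\Gamma_j)\le2\mu_j$, and $D_{jk}\le2R_j$ for all $k\in\Gamma_j$. Let $F$ be the union of these groups of finite radius, so that $\nu(F)\le2\mu(E)$.

Fix $r>0$. Split $E$ into $E'=\{j\in E:R_j\le4r\}$ and $E''=E\setminus E'$. Replacing each link of $E'$ by its group gives
$$\Pi_{2r}(\mu|_{E'})\le\Pi_{18r}(\nu|_F).$$

Two links $j\prec k$ of $E''$ with equal sensitivity are nonadjacent, so $D_{jk}\ge R_j>4r$. Any set $B_{2r}(k)$ therefore contains at most one link of $E''$ of each sensitivity. Charge each pair to its more sensitive link, and sum the geometric series of masses. This gives
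$$\Pi_{2r}(\mu|_{E''})\le\frac2{1-2^{-\alpha}}\sum_{k\in E:\,\sigma_k\le2r}\mu_k^2 .$$

By Lemma 4, $\Pi_r(\mu|_E)\le3\Pi_{2r}(\mu|_{E'})+3\Pi_{2r}(\mu|_{E''})$. Integrating as in (2),
$$\mathcal E(\mu|_E)\le3\cdot18^\alpha\,\mathcal E(\nu|_F)+\frac{6\cdot2^\alpha}{1-2^{-\alpha}}\,\mu(E).$$
Step 1 ensures that $\mathcal E(\nu|_F)\le8\theta^2\mu(E)$. Thus $I$ is $\lambda'$-diffuse for a constant $\lambda'$.

We now show that $I$ is guarded. All pairs in $B(k)$ have $D$-value at most $10\sigma_k$, so diffuseness implies
$$\mu(I\cap B(k))\le10^\alpha\lambda'\mu_k .$$
Fix $i\in I$. Suppose that $y_{ik}$ is defined and $j\in B(k)$. Then $d(s_j,s_k)\le4\sigma_k$ and $d(r_j,r_k)\le6\sigma_k$. Lemma 1(b) gives $d_{ij}\ge d_{ik}/2$ and $d_{ji}\ge d_{ki}/2$, and so $w_{ij}\le4^\alpha w_{ik}\,\mu_j/\mu_k$.

If $j\in I$ is near $i$, then $z_{ij}<x_i/2$, since the two are nonadjacent. Hence $x_i>0$, and (4) gives $\sum_{k:\,j\in B(k)}2y_{ik}/x_i\ge1$. Using (5),
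$$\sum_{j\in I\text{ near }i}w_{ij}\le\sum_k\frac{2y_{ik}}{x_i}\cdot4^\alpha w_{ik}\,\frac{\mu(I\cap B(k))}{\mu_k}\le2\cdot40^\alpha\lambda' .\qquad∎$$

## 6 Limitations of the Method

Both constructions lie on the real line and have all thresholds equal to 1. The normalization of Sec. 4.1 is not used here.

### 6.1 Optimality of the Number of Copies

We use a recursive layout of the kind found in [13, Sec. 6]. Ramsey's theorem takes the place of the axioms assumed there.

*Proof of Theorem 2(b).* By duplicating copies, we may assume that each link has exactly $N$. Let $a=3^{-\alpha}/16$, so that Lemma 6 with this constant gives feasibility.

We construct instances $L_p$ inside $[0,1]$, with $n_p$ links and minimum length $\ell_p$. The instance $L_1$ is a single link of length 1. Given $L_p$, define $A,\eta,M,Q,K$ by
$$A=Nn_p+1,\qquad 3An_p(2\eta)^\alpha=a2^{-p},\qquad M=\max\{A,\lceil(4/(\eta\ell_p))^\alpha\rceil\},$$
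$$Q=2^{(N+1)Nn_p},\qquad K=Q^{Q(M+1)}.$$
The instance $L_{p+1}$ has a *top link* from $-1$ to $0$, and $K$ *blocks*. Block $b\in\{1,\dots,K\}$ is the image of $L_p$ under $z\mapsto4^{-b}(1+\eta z)$. Finally, rescale $[-1,1]$ to $[0,1]$. Rescaling affects neither feasibility nor $f$ and $w$.

*Claim.* For every sketch of $L_p$, there is a set $S\subseteq L_p$ that cannot be covered by $p-1$ independent sets, and that has an order with $\sum_{j<i}f(j,i)\le a(1-2^{1-p})$ for all $i\in S$.

This is clear for $p=1$. Assume it for $p$, and take a sketch of $L_{p+1}$. The *type* of a vertex in a block is the corresponding link of $L_p$ together with its copy number. There are $Nn_p$ types.

Color each pair of blocks $b<b'$ by recording two things for every type: whether its vertices in $b$ and $b'$ are adjacent, and which copies of the top link are adjacent to its vertex in $b$. This uses at most $Q$ colors. By Ramsey's theorem, some $M+1$ blocks are monochromatic. Discard the last of them.

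Apply the inductive hypothesis in $A$ of the remaining $M$ blocks. Let $S$ consist of the resulting sets and the top link. Order the blocks from smallest to largest, keep the order within each block, and put the top link last.

Suppose that $j$ precedes $i$ and is not in the same block. Then $d_{ij}$ and $d_{ji}$ are at least $l_j/(2\eta)$, and $d_{ij}\ge l_i$. Hence $f(j,i)\le3(2\eta)^\alpha$. Each sum grows by at most $a2^{-p}$, as required.

Now suppose that $p$ independent sets cover $S$, and let $I$ be one that contains a copy of the top link. The other $p-1$ sets cannot cover the part of $S$ in any block, so $I$ meets all $A$ blocks. Two of its vertices, in different blocks, therefore have the same type.

By the choice of the blocks, the vertices of this type in all $M$ blocks are independent together with that copy of the top link. But each of these $M$ links has $w$-value at least $(\eta\ell_p/4)^\alpha\ge1/M$ with the top link. This contradicts Lemma 1(a), and proves the claim.

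By Lemma 6 the set in the claim is feasible, so every sketch of $L_p$ has tightness at least $p$. Let $W_p=\max\{N,n_p,1/\ell_p,2^p\}$. Then $W_{p+1}$ is at most triply exponential in a polynomial of $W_p$, and so $\log^*W_p\le\log^*N+O(p)$. Take the largest $p$ with $1/\ell_p\le\Delta$. Then $L_p$ has diversity at most $\Delta$, and $\log^*\Delta\le\log^*W_{p+1}\le\log^*N+O(p)$. ∎

### 6.2 Sketches without Power Control

**Proposition 2.** *Suppose that all senders must use the same power. There are instances with $n$ links, for arbitrarily large $n$, in which $x=\mathbf 1/2$ lies in the capacity region but every one-copy sketch has load $\Omega(\sqrt n)$ for $x$. On these instances, every $k$-simplicial sketch of tightness $\rho$ has $k\rho=\Omega(\sqrt n)$, whatever its number of copies.*

*Proof.* Let $n=h^2+h$. Link $p\in\{1,\dots,n\}$ goes from $4^p$ to $4^p(1+\eta_p)$. Let $B$ consist of the first $h^2$ links and $A$ of the last $h$. Define $\eta_p$ by $(2\eta_p)^\alpha=1/h^2$ on $B$, and $(2\eta_p)^\alpha=1/h$ on $A$.

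Relative to the signal of link $p$, any other link causes interference at most $(2\eta_p)^\alpha$, and any earlier link causes at least $(\eta_p/2)^\alpha$. Thus $A$ and $B$ are each feasible, while a link of $A$ tolerates fewer than $4^\alpha h$ links of $B$.

Consider a one-copy sketch in which each vertex has at most $e\le h/4$ post-neighbors. It has at most $2eh^2$ edges, so some link of $A$ has at most $2eh\le h^2/2$ neighbors in $B$. Its non-neighbors in $B$ contain an independent set of size at least $h^2/(2e+2)$. This must be less than $4^\alpha h$, so $e=\Omega(h)$. The first claim follows.

For the second, cover $A$ and $B$ by $2\rho$ independent sets, and keep one copy of each link from this cover. The result is a one-copy sketch with at most $2k\rho$ post-neighbors per vertex. ∎

## 7 Context

### 7.1 Related Work

The physical model was popularized by Gupta and Kumar [11], and its worst-case study began with Moscibroda and Wattenhofer [19]. Kesselheim gave constant-factor approximations for the largest feasible set under power control, first in fading metrics [17], and then for all metrics and individual thresholds [18]. These imply $O(\log n)$-approximations for the weighted and scheduling problems. Hoefer, Kesselheim and Vöcking [16] represented interference by edge-weighted graphs, with polylogarithmic loss. Göbel et al. [10] studied stochastic online selection in conflict graphs.

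The closest work is that of Halldórsson and Tonoyan [12, 13]. The notion of a sketch is theirs. Our standard holes play the role of their logarithmic separation function, and the counting in Lemma 3 adapts their tightness argument. They also use copies of links, to encode rates, channels and antennas. Our copies encode a choice of guard zone. Their lower bounds concern demand-independent rules with one vertex per link, and are consistent with our theorems.

Several other ingredients are borrowed. The term *guard zone* is used for fixed disks by Hasan and Andrews [15]. The hierarchy of cells is a net-tree [14]. Diffuseness is a discrete form of the energy conditions used for quasi-metric kernels in potential theory; see [9]. The grouping step resembles the density nets of [5]. The rounding arguments of Sec. 3 follow [6, 16].

Demand-aware sketches are related in spirit to reductions of matroids to partition matroids [2]. Their existence does not follow from efficient optimization. A sketch of constant load gives constant-factor contention resolution even for pairwise independent samples, and Dughmi, Kalayci and Patel [8] showed that this is impossible for some linear matroids.

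### 7.2 Modeling Issues

The powers of Lemma 6 depend on the whole independent set, as they do in the $O(\log^*\Delta)$ result of [13]. The $O(\log\log\Delta)$ sketch of that paper has the advantage of oblivious powers, which ours do not provide. We also do not treat power caps or thresholds below one.

## 8 Conclusions

With unrestricted power control, cumulative interference can be represented by well-structured graphs at constant cost. The earlier non-constant factors come from fixing a single guard zone for each link in advance. They disappear with a small menu of zones, in fading metrics with bounded thresholds, or with knowledge of the demand, in any metric.

Two questions remain. One is the optimal trade-off between copies and tightness for unbounded thresholds. The other is whether guard zones can be chosen online, without a known distribution, so that online link scheduling also matches its graph counterpart.

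## References

[1] J. Bang-Jensen and M. M. Halldórsson. Vertex coloring edge-weighted digraphs. *Inf. Process. Lett.*, 2015.

[2] K. Bérczi, T. Schwarcz, and Y. Yamaguchi. List coloring of two matroids through reduction to partition matroids. *SIAM J. Discrete Math.*, 2021.

[3] G. Calinescu, C. Chekuri, M. Pál, and J. Vondrák. Maximizing a monotone submodular function subject to a matroid constraint. *SIAM J. Comput.*, 2011.

[4] R. D. Carr, L. K. Fleischer, V. J. Leung, and C. A. Phillips. Strengthening integrality gaps for capacitated network design and covering problems. *SODA*, 2000.

[5] T.-H. H. Chan, M. Dinitz, and A. Gupta. Spanners with slack. *ESA*, 2006.

[6] C. Chekuri and K. Quanrud. Independent sets in elimination graphs with a submodular objective. arXiv:2307.02022.

[7] C. Chekuri, J. Vondrák, and R. Zenklusen. Submodular function maximization via the multilinear relaxation and contention resolution schemes. *SIAM J. Comput.*, 2014.

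[8] S. Dughmi, Y. H. Kalayci, and N. Patel. Limitations of stochastic selection with pairwise independent priors. arXiv:2310.05240.

[9] M. Frazier, F. Nazarov, and I. E. Verbitsky. Global estimates for kernels of Neumann series and Green's functions. *J. London Math. Soc.*, 2014.

[10] O. Göbel, M. Hoefer, T. Kesselheim, T. Schleiden, and B. Vöcking. Online independent set beyond the worst-case: secretaries, prophets, and periods. *ICALP*, 2014.

[11] P. Gupta and P. R. Kumar. The capacity of wireless networks. *IEEE Trans. Inf. Theory*, 2000.

[12] M. M. Halldórsson and T. Tonoyan. How well can graphs represent wireless interference? *STOC*, 2015. arXiv:1411.1263.

[13] M. M. Halldórsson and T. Tonoyan. Effective wireless scheduling via hypergraph sketches. arXiv:1806.10964.

[14] S. Har-Peled and M. Mendel. Fast construction of nets in low-dimensional metrics and their applications. *SIAM J. Comput.*, 2006.

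[15] A. Hasan and J. G. Andrews. The guard zone in wireless ad hoc networks. *IEEE Trans. Wireless Commun.*, 2007.

[16] M. Hoefer, T. Kesselheim, and B. Vöcking. Approximation algorithms for secondary spectrum auctions. arXiv:1007.5032.

[17] T. Kesselheim. A constant-factor approximation for wireless capacity maximization with power control in the SINR model. *SODA*, 2011. arXiv:1007.1611.

[18] T. Kesselheim. Approximation algorithms for wireless link scheduling with flexible data rates. *ESA*, 2012. arXiv:1205.1331.

[19] T. Moscibroda and R. Wattenhofer. The complexity of connectivity in wireless networks. *INFOCOM*, 2006.

[20] Y. Ye and A. Borodin. Elimination graphs. *ACM Trans. Algorithms*, 2012.
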